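# A short proof that the critical bandwidth for the uniform kernel is nondecreasing in the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical bandwidth of a kernel density estimator is the smallest bandwidth for which the estimate has at most a prescribed number of modes. Coudret, Durrieu and Saracco showed that, for the uniform kernel, it cannot decrease when an observation is added, so that it does not tend to 0 in probability. Their proof uses a combinatorial description of the modes and a theorem on totally positive matrices. We give a proof of a few lines that uses only the definition of a mode: when the indicator of a compact interval is added to a function, every old mode contains a new one.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables with common density $f$. Given a kernel $K$ and a bandwidth $h>0$, the estimator of Rosenblatt (1956) and Parzen (1962) based on the first $n$ observations is

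$$\hat f_{n,h}(t)=\frac1{nh}\sum_{i=1}^n K\Big(\frac{t-X_i}{h}\Big),\qquad t\in\mathbb R .$$

Write $N(g)$ for the number of modes of a function $g$. For $k\in\mathbb N$, the critical bandwidth of Silverman (1981) is

$$h_{crit,k,n}=\inf\{h>0 : N(\hat f_{n,h})\le k\},\tag{1}$$

with $\inf\emptyset=+\infty$. We use an infimum so that (1) is always defined. It agrees with the minimum whenever that exists.

For the Gaussian kernel, the rate at which this bandwidth tends to 0 under regularity conditions was found by Mammen et al. (1992), and the consistency of the resulting estimator was studied by Futschik and Isogai (2006). Hall et al. (2004) treat a variant of (1) for unimodal densities and smooth compactly supported kernels such as the biweight.

The uniform kernel $K=\mathbf 1_{[-1/2,1/2]}$ behaves differently: Coudret et al. (2012) proved that $h_{crit,k,n}$ is then nondecreasing in $n$. Theirs is the only earlier proof that we know. They characterize the modes by the ordering of the points $X_i\pm h/2$, build a substitute for the derivative of $\hat f_{n,h}$, and encode its signs in a vector. They then compare the vectors for consecutive sample sizes using the variation diminishing property of totally positive matrices (Schoenberg, 1950).

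In this note we follow a single mode when an observation arrives, and see that it either shrinks or stays as it is. This gives the full theorem without ordering any points, counting sign changes or treating ties separately, and without appeal to any earlier result.

A related idea is known in the analysis of interval censored data. Maathuis (2005) identifies the local maxima of a sum of indicators of rectangles with their maximal intersections, which represent the maximal cliques of the intersection graph (Gentleman and Vandal, 2001). In that language, Proposition 1 below is a counterpart of the folklore fact that a maximal clique of an induced subgraph extends to a maximal clique of the whole graph. Our argument does not need this identification.

## 2. Monotonicity for the uniform kernel

From now on, $K$ is the uniform kernel. The estimator is then a step function, so a mode may be a plateau, which is counted once.

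**Definition 1.** A *mode* of $g:\mathbb R\to\mathbb R$ is a nonempty compact interval $M$, possibly a single point, for which there are a real number $c$ and an open set $U\supset M$ such that

$$g=c\ \text{ on } M,\qquad g<c\ \text{ on } U\setminus M .$$

For $\hat f_{n,h}$, these are the modes counted by Coudret et al. (2012, Appendix A.2): closed intervals, or single points, on which the estimator is constant and on both sides of which it drops.

**Proposition 1.** *Let $g:\mathbb R\to\mathbb R$ be any function and let $I$ be a compact interval. Then every mode of $g$ contains a mode of $g+\mathbf 1_I$, and $N(g+\mathbf 1_I)\ge N(g)$.*

See Appendix A.1 for the proof.

Up to normalization, a new observation adds one such indicator to the estimator. This yields the theorem of Coudret et al. (2012).

**Theorem 1.** *Let $K$ be the uniform kernel. For any density $f$, any realization of the observations (ties included), any $k\in\mathbb N$ and any $n\ge1$,*

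$$h_{crit,k,n+1}\ \ge\ h_{crit,k,n}.$$

See Appendix A.2 for the proof.

As an illustration, take $h=2$ and the sample $(3,\,6.5,\,6,\,1.5,\,5)$ used by Coudret et al. (2012). In Table 1, each column follows one mode as the observations arrive.

| $n$ | $[X_n-1,X_n+1]$ | First mode | Second mode | Third mode |
|---|---|---|---|---|
| 1 | $[2,4]$ | $[2,4]$ | | |
| 2 | $[5.5,7.5]$ | $[2,4]$ | $[5.5,7.5]$ | |
| 3 | $[5,7]$ | $[2,4]$ | $[5.5,7]$ | |
| 4 | $[0.5,2.5]$ | $[2,2.5]$ | $[5.5,7]$ | |
| 5 | $[4,6]$ | $[2,2.5]$ | $[5.5,6]$ | $\{4\}$ |

Table 1. Modes of $\hat f_{n,2}$, in order of appearance.

The statistical consequence drawn by Coudret et al. (2012) follows, with an explicit lower bound.

**Corollary 1.** *Let $K$ be the uniform kernel, let $k\ge1$, and set $D_k=\min_{1\le i<j\le k+1}|X_i-X_j|$. Then $h_{crit,k,n}\ge D_k$ for all $n\ge k+1$. In particular, whatever the density $f$, the bandwidth $h_{crit,k,n}$ does not tend to 0 in probability as $n\to\infty$.*

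See Appendix A.3 for the proof.

## Appendix A. Proofs

**A.1. Proof of Proposition 1.** Let $M$ be a mode of $g$, with $c$ and $U$ as in Definition 1.

- If $M\cap I\neq\emptyset$, then on $U$ we have $g+\mathbf 1_I\le c+1$, with equality exactly on the compact interval $M\cap I$. So $M\cap I$ is a mode of $g+\mathbf 1_I$.
- If $M\cap I=\emptyset$, then $U\setminus I$ is an open set containing $M$ on which $g+\mathbf 1_I=g$. So $M$ is a mode of $g+\mathbf 1_I$.

Distinct modes of $g$ are disjoint. Indeed, if two modes meet, then their union is an interval on which $g$ is constant, and it cannot extend beyond either of them because $g$ drops just outside a mode. The modes of $g+\mathbf 1_I$ found inside distinct modes of $g$ are therefore distinct, and $N(g+\mathbf 1_I)\ge N(g)$. ∎

**A.2. Proof of Theorem 1.** Fix $h>0$ and put $I_i=[X_i-\frac h2,X_i+\frac h2]$. Then

$$(n+1)h\,\hat f_{n+1,h}=nh\,\hat f_{n,h}+\mathbf 1_{I_{n+1}} .$$

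Multiplying a function by a positive constant does not change its modes, so Proposition 1 gives $N(\hat f_{n+1,h})\ge N(\hat f_{n,h})$. As this holds for every $h>0$,

$$\{h>0: N(\hat f_{n+1,h})\le k\}\subset\{h>0: N(\hat f_{n,h})\le k\}.$$

Taking infima gives $h_{crit,k,n+1}\ge h_{crit,k,n}$. ∎

**A.3. Proof of Corollary 1.** If $0<h<D_k$, the compact intervals $I_1,\dots,I_{k+1}$ are pairwise disjoint, so each is a mode of $\hat f_{k+1,h}$. Hence $h_{crit,k,k+1}\ge D_k$, and Theorem 1 extends this bound to every $n\ge k+1$.

Since the observations are independent and have a density, $D_k>0$ almost surely. Choose $\delta>0$ with $P(D_k>\delta)\ge\frac12$. Then $P(h_{crit,k,n}>\delta)\ge\frac12$ for all $n\ge k+1$. ∎
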